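\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\hs}{h^{\star}}
\newcommand{\hr}{h_{\mathrm{res}}}
\newcommand{\I}{\mathbf{I}}

\begin{document}
\title{Reset-based Dynamic Event-triggered Control\\ and the Critical Sampling Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent data-driven event-triggering mechanism (ETM) for unknown linear systems uses a triggering function that leaks between events and is reset to a constant at each event. This paper asks where such a loop settles and how often it then samples. Contrary to the original claim, exponential input-to-state stability (ISS) fails unless the feedback has no effect on the plant. Instead, the reset makes the ETM search for the critical period $\hs$, the first period at which periodic sampling of the true plant loses stability. Suppose that the leak rate $\lambda$ is large, the relative threshold is small, and the disturbance is small compared with the residual set. Then all late inter-event times of every solution exceed a prescribed number below $\hs$, although the ETM does not know $\hs$. If, moreover, stability is lost through a simple transversal eigenvalue crossing away from $+1$, the worst-case asymptotic inter-event time is $\hs+O(1/\lambda)$, and the least ultimate bound has exact order $\sqrt{\lambda}e^{-\lambda\hs/2}$. With a suitable time-out and no disturbance, the inter-event times then settle within $O(1/\lambda)$ of $\hs$ from almost every initial state. A residual set is necessary for such adaptation. On some scalar data sets, the guaranteed asymptotic inter-event time exceeds, by an arbitrarily large factor, that of every deterministic causal ETM that achieves exponential ISS for all data-consistent plants with the same gain.
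\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{A}{feedback} loop closed over a shared network should transmit as rarely as stability permits. For a known linear plant and a given gain, there is a classical benchmark. One increases the sampling period until the discretized loop first loses stability, which defines the critical period $\hs$. No bound that guarantees stability for all shorter sampling intervals can exceed it. Event-triggered control replaces the clock by an event-triggering mechanism (ETM), which may be static \cite{Tabuada} or dynamic \cite{Girard}.

When the plant is known only through noisy data, $\hs$ is unknown too. Data-driven methods certify either a maximum sampling interval \cite{Berberich} or an ETM with a minimum inter-event time \cite{Persis}. The certified number is common to all plants that could have produced the data, so it is limited by the least favorable one.

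Xu, Sun, Wen, and Duan \cite{Xu} proposed a data-driven dynamic ETM with an unusual structure. Its triggering function is drained by the sampling error, leaks exponentially, and is reset to a fixed constant when it reaches zero. Related resetting and integral-based rules appear in \cite{Berneburg,Mousavi}. Since the reset value does not shrink with the state, a smaller state takes longer to produce an event. Successful regulation therefore keeps lengthening the sampling intervals, and one may ask where this process stops.

This paper shows that, for a fast leak, the answer is governed by the critical period of the \emph{true} plant. The main findings are the following.
\begin{description}
\item[(i)] The exponential input-to-state stability (ISS) asserted in \cite[Theorem~1(i)]{Xu} holds only if the feedback has no effect on the plant (Theorem~\ref{th1}).
\item[(ii)] For a large leak rate $\lambda$, a small relative threshold, and a sufficiently small disturbance, the late inter-event times of every solution are bounded below by a number as close to $\hs$ as desired. A version with a prescribed stability margin holds under one tuning for a compact nonresonant set of plants, and each plant obtains its own bound (Theorem~\ref{th2} and Corollary~\ref{co1}).
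\item[(iii)] If the loss of stability at $\hs$ is nondegenerate, this is sharp. The worst-case asymptotic inter-event time is $\hs+O(1/\lambda)$, and the least ultimate bound is determined up to a constant factor (Theorem~\ref{th3}).
\item[(iv)] Already for scalar plants, no deterministic causal ETM that achieves exponential ISS for all data-consistent plants can adapt in this way under disturbances (Theorem~\ref{th4}). Thus the failure in (i) is necessary for (ii).
\end{description}
Two extensions treat the undisturbed loop. With a suitable time-out, almost every solution in (iii) settles near $\hs$. For a class of open-loop stable plants that includes the example in \cite{Xu}, the worst-case local decay is shown to be stretched exponential, with an explicit exponent.

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} states the main results. Sections~\ref{sec4} and~\ref{sec5} give comparisons and extensions. Section~\ref{sec6} works out examples, and Section~\ref{sec7} concludes. The proofs are collected in the appendices.

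\section{Preliminaries}\label{sec2}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\spr(\cdot)$ for the spectral radius, and $\I$ for the identity. For event instants $0=t_0<t_1<\cdots$, put $x_k=x(t_k)$ and $h_k=t_{k+1}-t_k$. If $t_k$ is the last event, then $h_k=\infty$, and the lower and upper limits of the inter-event times are read as $\infty$.

\subsection{Problem formulation}
The plant and the controller are
\begin{align}\label{plant}
\dot x(t)=Ax(t)+BKx_k+d(t),\quad t\in[t_k,t_{k+1}),
\end{align}
where $x(t)\in\mathbb{R}^n$, the pair $(A,B)$ is unknown, and $K$ is fixed.

\begin{assumption}\label{as1}
The on-line disturbance $d$ is piecewise continuous, and $\|d(t)\|\le\bar d$ for all $t$.
\end{assumption}
\begin{assumption}\label{as2}
The pair $(A,B)$ belongs to a compact set $\Sigma$, and $F=A+BK$ is Hurwitz for every pair in $\Sigma$.
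\end{assumption}

Off-line data supply Assumption~\ref{as2} as follows. Let $\mathcal{X}_0$, $\mathcal{X}_1$, and $\mathcal{U}_0$ collect samples of the state, its derivative, and the input, with $[\mathcal{U}_0^T\ \mathcal{X}_0^T]^T$ of full row rank. Given a noise bound $\Delta$, let $\Sigma$ consist of the pairs for which $\mathcal{D}=\mathcal{X}_1-A\mathcal{X}_0-B\mathcal{U}_0$ satisfies $\mathcal{D}\mathcal{D}^T\preceq\Delta\Delta^T$. This set is compact. If $\Omega\succ0$, $\gamma>0$, $\mathcal{X}_0\mathcal{Y}\succ0$, and
\begin{align}\label{lmi}
\begin{bmatrix}
\mathcal{X}_1\mathcal{Y}+(\mathcal{X}_1\mathcal{Y})^T+\Omega+\gamma\Delta\Delta^T&\mathcal{Y}^T\\
\mathcal{Y}&-\gamma\I
\end{bmatrix}\prec0,
\end{align}
then $K=\mathcal{U}_0\mathcal{Y}(\mathcal{X}_0\mathcal{Y})^{-1}$ makes $F$ Hurwitz on $\Sigma$ \cite[Theorem~3]{Persis}. This is the gain used in \cite{Xu}.

Let $e(t)=x_k-x(t)$. For positive constants $\alpha,\beta,\lambda,\bar f$, the ETM under study is
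\begin{subequations}\label{etm}
\begin{align}
t_{k+1}&=\inf\{t>t_k\mid f(t)\le0\},\\
\dot f(t)&=-q(t)-\lambda f(t),\qquad f(t_k^+)=\bar f,\\
q(t)&=\max\{\beta\|e(t)\|^2-\alpha\|x(t)\|^2,0\}.
\end{align}
\end{subequations}
We call $\lambda$ the leak rate and $\sigma=\sqrt{\alpha/\beta}$ the relative threshold. The ETM of \cite{Xu} is the case $\lambda=1$, which only fixes the unit of time. Indeed, in the time variable $\lambda t$, the function $\lambda f$ obeys that ETM for the plant $(A/\lambda,B/\lambda)$, with reset value $\lambda\bar f$.

Integration of (\ref{etm}) shows that $h_k$ is the first $s$ at which
\begin{align}\label{J}
J_k(s):=\int_0^s e^{\lambda s'}q(t_k+s')\,ds'
\end{align}
reaches $\bar f$. Gronwall's inequality, applied to $\sup_{s\le t}\|x(s)\|$, bounds $x$ and $q$ on bounded time intervals whatever the events are. Hence events cannot accumulate, and solutions exist for all $t\ge0$.

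Put $\Gamma(h)=\int_0^he^{As}ds$ and
\begin{align}\label{M}
M(h)=e^{Ah}+\Gamma(h)BK=\I+\Gamma(h)F.
\end{align}
For $0\le s\le h_k$, one has
\begin{align}\label{flow}
x(t_k+s)=M(s)x_k+w_k(s),
\end{align}
where $w_k(s)=\int_0^se^{A(s-s')}d(t_k+s')\,ds'$.

\begin{definition}\label{de1}
The critical period and the first resonant period of a plant are
\begin{align*}
\hs&=\inf\{h>0\mid\spr(M(h))\ge1\},\\
\hr&=\inf\{h>0\mid\det\Gamma(h)=0\}.
\end{align*}
\end{definition}

Since $F$ is Hurwitz, (\ref{M}) gives $0<\hs\le\hr\le\infty$. Moreover, $\hr=\infty$ unless $A$ has a nonzero imaginary eigenvalue.

\begin{definition}\label{de2}
A closed loop has the practical exponential ISS property, with offset $c_4\ge0$, if there are $c_1,c_2,c_3>0$ such that all solutions obey
\begin{align}\label{iss}
\|x(t)\|\le c_1e^{-c_2t}\|x(0)\|+c_3\sup_{s\le t}\|d(s)\|+c_4.
\end{align}
The case $c_4=0$ is called exponential ISS.
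\end{definition}

Our objective is to determine $\liminf_k h_k$ and $\limsup_t\|x(t)\|$ for the loop (\ref{plant}), (\ref{etm}).

\section{Main results}\label{sec3}
We first rule out exponential convergence.

\begin{theorem}\label{th1}
Under Assumptions~\ref{as1} and~\ref{as2}, and for any $\alpha,\beta,\lambda,\bar f>0$, the loop (\ref{plant}), (\ref{etm}) has the exponential ISS property if and only if $BK=0$.
\end{theorem}

Theorem~\ref{th1} is proved in Appendix~\ref{app1}.

\begin{remark}
(Where does the earlier argument break down?) The Lyapunov function in \cite[(27)]{Xu} contains a positive multiple of $f$. It is estimated between events, but its upward jump at each reset is not taken into account. These jumps can sustain an oscillation. Suppose that $M(\hs)v=-v$ with $v\ne0$, that $\sigma<2$, and that $d=0$. Along $M(s)v$, the value of $q$ at $s=\hs$ is $(4\beta-\alpha)\|v\|^2>0$. Thus a suitable multiple of $v$ makes $J_0$ first reach $\bar f$ at $\hs$. From this initial state, $x_{k+1}=-x_k$ and $h_k=\hs$ for all $k$, whatever the value of $\lambda$.
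\end{remark}

To describe what happens instead, introduce the mutually inverse decreasing functions
\begin{align}\label{rl}
r(h)=\sqrt{\frac{\lambda\bar f}{\beta}}\,e^{-\lambda h/2},\qquad
\ell(\rho)=\frac1\lambda\ln\frac{\lambda\bar f}{\beta\rho^2},
\end{align}
with $\ell(0)=\infty$. The idea behind the results is that the exponential weight in (\ref{J}) makes $h_k$ close to $\ell(\|x_k\|)$. For large $\lambda$, this quantity typically changes little from one event to the next. The loop thus resembles a periodic sampler whose period rises while the state shrinks and falls while the state grows.

For $\kappa\ge1$ and $\eta>0$, let $h_{\kappa,\eta}$ be the supremum of those $H\ge0$ for which
\begin{align}\label{power}
\|M(h)^j\|\le\kappa e^{-\eta jh},\quad 0<h\le H,\ j=0,1,\ldots
\end{align}
It is the critical period with overshoot $\kappa$ and decay rate $\eta$ prescribed. It depends on the plant and increases to $\hs$ as $\kappa\to\infty$ and $\eta\to0$; see Appendix~\ref{app2}.

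\begin{theorem}\label{th2}
Let Assumptions~\ref{as1} and~\ref{as2} hold. Fix $\kappa\ge1$ and $\bar h>0$, with $\bar h<\hr$ for all plants in $\Sigma$. There exist $\sigma_0,C>0$, depending only on $\Sigma,K,\bar h,\kappa$, with the following property. Let $0<\eta\le1$, $\sigma\le\sigma_0$, and $\lambda\ge C/\eta$. For any plant in $\Sigma$, put
\begin{align}\label{H}
H=\min\{h_{\kappa,\eta},\ \bar h-C/\lambda,\ \ell(C\bar d/\eta)\}.
\end{align}
Then, for every initial state and every admissible disturbance,
\begin{align}\label{floor}
\liminf_{k\to\infty}h_k\ge H-\frac C\lambda,\qquad
\limsup_{t\to\infty}\|x(t)\|\le Cr(H).
\end{align}
\end{theorem}

\begin{corollary}\label{co1}
Under Assumptions~\ref{as1} and~\ref{as2}, fix a plant and any $H\in(0,\hs)$. There exist $\sigma_0,C>0$ such that every solution satisfies (\ref{floor}) whenever $\sigma\le\sigma_0$, $\lambda\ge C$, and $\bar d\le r(H)/C$.
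\end{corollary}

Both statements are proved in Appendix~\ref{app2}. To obtain matching bounds, we impose the usual nondegeneracy condition on the loss of stability.

\begin{assumption}\label{as3}
One has $\hs<\bar h<\infty$, and $M(h)$ has a continuous branch $\mu(h)$ of algebraically simple eigenvalues on $[\hs,\bar h]$ such that
\begin{description}
\item[(a)] $|\mu(\hs)|=1$, $\mu(\hs)\ne1$, and $\frac{d}{dh}|\mu(h)|>0$ at $\hs$;
\item[(b)] $|\mu(h)|>1$ for $\hs<h\le\bar h$;
\item[(c)] all eigenvalues other than $\mu(h)$ and $\overline{\mu(h)}$ have modulus less than one.
\end{description}
\end{assumption}

If stability is lost by a transversal crossing of one simple eigenvalue at $-1$, or of one simple complex pair, then Assumption~\ref{as3} holds for every $\bar h>\hs$ close enough to $\hs$.

\begin{theorem}\label{th3}
Let Assumptions~\ref{as1}--\ref{as3} hold. There exist $\sigma_0,C>0$, depending only on $A,B,K,\bar h$, such that the following statements hold for $\sigma\le\sigma_0$, $\lambda\ge C$, and $\bar d\le r(\hs)/(C\lambda)$.
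\begin{description}
\item[(i)] Every solution satisfies (\ref{floor}) with $H=\hs$.
\item[(ii)] There is a nonempty open set $\mathcal{T}\subset\mathbb{R}^n$ such that, for every admissible disturbance, $x_j\in\mathcal{T}$ implies
\begin{align}\label{lock}
|h_k-\hs|\le\frac C\lambda,\quad \frac1C\le\frac{\|x_k\|}{r(\hs)}\le C
\end{align}
for all $k\ge j$.
\item[(iii)] If also $\bar d\le r(\bar h)/\lambda$, then every solution either has some $x_j\in\mathcal{T}$ or satisfies $\limsup_kh_k\ge\bar h-C/\lambda$.
\end{description}
\end{theorem}

Theorem~\ref{th3} is proved in Appendix~\ref{app3}. Taking the infimum and the supremum over initial states and admissible disturbances, parts (i) and (ii) yield
\begin{align*}
\inf\ \liminf_{k\to\infty}h_k&=\hs+O(1/\lambda),\\
\sup\ \limsup_{t\to\infty}\|x(t)\|&=\Theta\Big(\sqrt{\lambda\bar f/\beta}\;e^{-\lambda\hs/2}\Big).
\end{align*}

\begin{remark}
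(What must the designer know?) The constants in Theorem~\ref{th2} depend on the data through $\Sigma$, but not on which plant in $\Sigma$ is the true one. Poor data may force a smaller $\sigma$ and a larger $\lambda$. For a given gain, they do not affect $h_{\kappa,\eta}$. The triggering inequality \cite[(14)]{Xu} is not needed here. It is compatible with $\sigma\le\sigma_0$, because it is preserved when $\alpha$ is decreased.
\end{remark}

\begin{remark}
(What is the price?) Any $\bar d$ can be accommodated by increasing $\bar f$, but this enlarges the residual set. If $\bar f$ is chosen so that $\ell(C\bar d/\eta)=\bar h$, the ultimate bound in (\ref{floor}) is proportional to $\bar d\,e^{\lambda(\bar h-H)/2}$. A poor prior bound $\bar h$ is therefore costly. The results are asymptotic in time, and their constants are not optimized. They also do not claim optimality of the mean inter-event time among all schedules, a question studied with a model in \cite{GleizerSTC}.
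\end{remark}

\section{Comparisons}\label{sec4}
\subsection{ETMs that achieve exponential ISS}
The time-regularized rule in \cite{Persis} achieves exponential ISS with a minimum inter-event time computed from data. One might hope to keep exponential ISS and still obtain the plant-dependent bound (\ref{floor}). The next theorem excludes this in general.

By a \emph{causal ETM} we mean any deterministic rule that decides events from the off-line data and the past of $x$, and that produces finitely many events in bounded time. It may use timers, unlimited memory, and on-line identification.

\begin{theorem}\label{th4}
Let $(A,B)$ and $(\tilde A,\tilde B)$ belong to the set $\Sigma$ of Assumption~\ref{as2}, and put $\chi=\|\tilde A-A\|+\|(\tilde B-B)K\|$. Suppose that a causal ETM achieves (\ref{iss}) for $(\tilde A,\tilde B)$, and that $\bar d>\chi c_4$. Let $\delta=(\bar d-\chi c_4)/(1+\chi c_3)$ and $x(0)=0$.
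\begin{description}
\item[(i)] Every event sequence produced by $(\tilde A,\tilde B)$ under a disturbance bounded by $\delta$ is also produced by $(A,B)$ under a disturbance bounded by $\bar d$.
\item[(ii)] If $n=1$ and $\tilde A\ge0$, some disturbance bounded by $\bar d$ makes $(A,B)$ produce infinitely many inter-event times shorter than the critical period of $(\tilde A,\tilde B)$.
\end{description}
\end{theorem}

The proof, in Appendix~\ref{app4}, uses the familiar observation that a disturbance can imitate model error. When $c_4=0$, the theorem applies to every $\bar d>0$, however small. Section~\ref{sec6.1} shows that the resulting gap from Theorem~\ref{th2} can be arbitrarily large.

\subsection{Inter-event time analysis and self-tuning}
The long-run behavior of inter-event times is studied in \cite{Postoyan,Rajan,GleizerChaos} for scale-invariant rules, under which $h_k$ depends only on the direction of $x_k$. In the regime studied here, the dependence on the direction is $O(1/\lambda)$, and the amplitude decides. This permits results in every dimension. The mixed-threshold rule in \cite{Persis} also has a residual set, but its inter-event guarantee is again common to all consistent plants.

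Adaptive sampling for high-gain stabilizable systems \cite{Ilchmann} shortens the period until the loop is stabilized, without seeking the stability boundary. The recent threshold adaptation in \cite{Zhu} regulates the average period to a value supplied by the user. The closest idea known to us is that of Moreau and Sontag \cite{Moreau}, who use amplitude feedback to tune a parameter to an unknown bifurcation value. In (\ref{etm}), no adaptation law is added, since the amplitude of the plant state itself stores the parameter.

\section{Extensions}\label{sec5}
The second alternative in Theorem~\ref{th3}(iii) cannot simply be deleted, as the zero solution shows. It is confined to a null set once the ETM has a time-out:
\begin{align}\label{cap}
t_{k+1}=\min\big\{t_k+\bar h,\ \inf\{t>t_k\mid f(t)\le0\}\big\}.
\end{align}

\begin{theorem}\label{th5}
Let Assumptions~\ref{as2} and~\ref{as3} hold, with $d=0$ and $\det M(\bar h)\ne0$. There exist $\sigma_0,C>0$ such that, under (\ref{cap}) with $\sigma\le\sigma_0$ and $\lambda\ge C$, the solution from Lebesgue almost every $x(0)\in\mathbb{R}^n$ satisfies (\ref{lock}) for all large $k$.
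\end{theorem}

The determinant condition excludes only isolated values of $\bar h$. The proof is in Appendix~\ref{app5}.

We now return to (\ref{etm}). If all sufficiently long periods are stabilizing, a small state keeps shrinking, and the inter-event times diverge. The next result, proved in Appendix~\ref{app6}, gives the decay law for every leak rate.

\begin{theorem}\label{th6}
Let $A$ be Hurwitz, $d=0$, and $G=-A^{-1}BK$. Suppose that $0<\spr(G)<1$ and that $\|(\I-G)v\|>\sigma\|Gv\|$ for all $v\ne0$. Then, for all $\lambda,\bar f>0$, the equilibrium $x=0$ of (\ref{plant}), (\ref{etm}) is locally asymptotically stable, and solutions starting near it satisfy
\begin{align}\label{stretch}
\limsup_{t\to\infty}\frac{\ln\|x(t)\|}{\sqrt t}\le-\sqrt{\lambda\ln\frac1{\spr(G)}}.
\end{align}
Equality holds for all sufficiently small initial states in a nonempty open cone.
\end{theorem}

\section{Examples}\label{sec6}
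The following examples are evaluated from formulas and involve no simulation.

\subsection{An unbounded gap from exponential ISS designs}\label{sec6.1}
Take $n=1$, $\mathcal{X}_0=[1\ \ 0]$, $\mathcal{U}_0=\mathcal{X}_1=[0\ \ 1]$, and $0<\Delta<1$. Then $\Sigma$ is the disc $A^2+(B-1)^2\le\Delta^2$. Choose $g$ with $g>\Delta\sqrt{1+g^2}$. For large $y$, the choices $\mathcal{Y}=y[1\ \ {-g}]^T$ and $\gamma=y\sqrt{1+g^2}/\Delta$ solve (\ref{lmi}) and give $K=-g$. A plant $(0,B)$ has $M(h)=1-gBh$ and $\hs=2/(gB)$.

Let the true plant be $(0,1-\Delta)$, and fix $\bar d,\epsilon>0$. Apply Theorem~\ref{th2} with $\kappa=1$, $\bar h>\hs$, a small $\eta$, a large $\lambda$, and then a large $\bar f$. This tuning keeps every plant in $\Sigma$ ultimately bounded. On the true plant, it guarantees
\begin{align*}
\liminf_{k\to\infty}h_k\ge\frac{2}{g(1-\Delta)}-\epsilon .
\end{align*}
By Theorem~\ref{th4} with $(\tilde A,\tilde B)=(0,1+\Delta)$, no causal ETM that achieves exponential ISS on $\Sigma$ can guarantee more than $2/(g(1+\Delta))$ on the same plant. The ratio $(1+\Delta)/(1-\Delta)$ is unbounded as $\Delta\to1$.

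\subsection{A standard sampled-data benchmark}
Consider the example used in \cite{Berberich}:
\begin{align*}
A=\begin{bmatrix}0&1\\0&-0.1\end{bmatrix},\quad
B=\begin{bmatrix}0\\0.1\end{bmatrix},\quad
K=-[3.75\ \ 11.5].
\end{align*}
With $p=1-e^{-h/10}$, direct calculation gives $\det(\I-M)=3.75hp>0$ and
\begin{align*}
\det M&=1-12.5p+37.5p^2-3.75(h-10p)(1-p),\\
\det(\I+M)&=4-25p-37.5\sum_{j\ge3}\frac{j-2}{j(j-1)}p^j.
\end{align*}
The last expression has a negative derivative and vanishes at $p\approx0.1588$. Up to this value, $\det M<1$ for $h>0$. Jury's test therefore recovers the known value $\hs\approx1.729$, where the eigenvalues are $-1$ and about $0.485$. For $h>\hs$, one eigenvalue is below $-1$ and the other lies in $(-1,1)$. Hence Assumption~\ref{as3} holds for every $\bar h>\hs$.

The data-based sampling bounds in \cite[Table~1]{Berberich} decrease from $1.59$ to $0.67$ as the off-line noise bound increases from $0.001$ to $0.05$. In the regime of Theorem~\ref{th3}, the ETM guarantees $\liminf_kh_k\ge\hs-O(1/\lambda)$, regardless of that noise. The two guarantees are different in kind, since the former gives exponential stability from the initial time and the latter gives ultimate boundedness.

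\subsection{The aircraft model}
The matrix $A$ in \cite[Section~VI]{Xu} is Hurwitz, with spectral abscissa $-0.2275$, and $-A^{-1}B\approx[-0.7114\ \ {-0.1969}\ \ 1]^T$. The first design reported there has $K=[-0.1178\ \ 0.2356\ \ 0.0866]$, $\sigma\approx1.8\times10^{-3}$, and $\lambda=1$. Thus $\spr(G)\approx0.124$ and $\|G\|\approx0.345$, so Theorem~\ref{th6} applies. Small undisturbed solutions converge, which is consistent with the simulations in \cite{Xu}. Their worst-case decay is $e^{-(c+o(1))\sqrt t}$ with $c\approx1.44$, which is asymptotically slower than that of the uncontrolled plant.

\section{Conclusions}\label{sec7}
A constant reset prevents exponential ISS whenever $BK\ne0$. Combined with a fast leak, a small relative threshold, and a small disturbance, it also drives the late inter-event times almost up to the critical period of the unknown plant, or beyond it. Under a nondegenerate crossing, that period determines both the worst-case asymptotic inter-event time and the size of the residual set. The scalar example shows that adaptation of this kind requires a residual set. Whether Theorem~\ref{th5} extends to random disturbances without a time-out remains open.

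\appendices
\section{Proof of Theorem~\ref{th1}}\label{app1}
If $BK=0$, then $A=F$ is Hurwitz, and (\ref{iss}) holds with $c_4=0$. Conversely, assume (\ref{iss}) with $c_4=0$, and take $d=0$ and $x(0)=\epsilon v$. For fixed $t$, the integral (\ref{J}) over $[0,t]$ along $\epsilon M(s)v$ is proportional to $\epsilon^2$. Hence $h_0>t$ for small $\epsilon$, and (\ref{iss}) gives $\|M(t)v\|\le c_1e^{-c_2t}\|v\|$. Thus $M(t)\to0$. Since $\dot M=AM+BK$,
\begin{align*}
M(t+1)-M(t)=A\int_t^{t+1}M(s)\,ds+BK.
\end{align*}
Letting $t\to\infty$ gives $BK=0$.\hfill$\blacksquare$

\section{Proofs of Theorem~\ref{th2} and Corollary~\ref{co1}}\label{app2}
Dividing $f$, $\bar f$, and $q$ by $\beta$, we assume $\beta=1$ from now on. Then
\begin{align}\label{id}
\lambda\bar f=r(h)^2e^{\lambda h}\quad\text{for all }h.
\end{align}
By continuity and compactness, all constants in this appendix can be chosen uniformly on $\Sigma$.

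Let $|v|_0$ be a suitable multiple of $(v^TPv)^{1/2}$, where $F^TP+PF=-\I$. Since $M(h)=\I+hF+O(h^2)$, there are $\kappa_0\ge1$, $\eta_0>0$, and $0<h_{\mathrm s}\le\min\{1,\bar h/2\}$ such that $\|v\|\le|v|_0\le\kappa_0\|v\|$ and
\begin{align}\label{small}
|M(h)v|_0\le(1-\eta_0h)|v|_0,\quad0\le h\le2h_{\mathrm s}.
\end{align}
Choose $C_0\ge1$ such that, for $s,s'\in[0,\bar h]$,
\begin{gather}
\|M(s)\|\le C_0,\quad\|M(s)-M(s')\|\le C_0|s-s'|,\notag\\
\|w_k(s)\|\le C_0\bar d\min\{s,1\}.\label{C0}
\end{gather}
Because $\I-M(s)=-\Gamma(s)F$ and $\bar h<\hr$, there is $\nu\in(0,1]$ with $\|(\I-M(s))v\|\ge\nu\|v\|$ on $[h_{\mathrm s},\bar h]$. Put $\sigma_0=\nu/(8C_0)$.

The following lemma relates the inter-event time to the amplitude. Its last part shows that a very small state cannot become large during one long interval.

\begin{lemma}\label{le1}
There is $C_1\ge1$ such that the following hold for $\sigma\le\sigma_0$ and $\lambda\ge C_1$, where $\rho_k=\max\{\|x_k\|,\bar d\}$.
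\begin{description}
\item[(a)] $h_k\ge\min\{\bar h,\ \ell(\rho_k)-C_1/\lambda\}$.
\item[(b)] Let $h'=\max\{\ell(\|x_k\|),h_{\mathrm s}\}+C_1/\lambda$. If $h'\le\bar h$ and $\|x_k\|\ge C_1\bar d$, then $h_k\le h'$.
\item[(c)] $\|x(t)\|\le C_1\max\{\rho_k,r(\bar h)\}$ for $t_k\le t\le t_{k+1}$.
\end{description}
\end{lemma}
\begin{IEEEproof}
Time is measured from $t_k$. For $s\le\min\{h_k,\bar h\}$, (\ref{flow}) and (\ref{C0}) give $\|x\|\le2C_0\rho_k$ and $\|e\|\le3C_0\rho_k$.

(a) If $h_k<\bar h$, then $\bar f=J_k(h_k)\le9C_0^2\rho_k^2e^{\lambda h_k}/\lambda$. Hence $h_k\ge\ell(\rho_k)-2\ln(3C_0)/\lambda$.

(b) Take $C_1\ge2C_0/\nu$, and suppose that $h_k>h'$. On $[h_{\mathrm s},h']$, one has $\|e\|\ge\nu\|x_k\|-C_0\bar d\ge\nu\|x_k\|/2$ and $\sigma\|x\|\le\nu\|x_k\|/4$. Thus $q\ge\nu^2\|x_k\|^2/8$ there. Integrating over $[h'-C_1/\lambda,h']$ and using (\ref{id}) gives
\begin{align*}
J_k(h')\ge\tfrac18\nu^2(e^{C_1}-1)\bar f\ge\bar f
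\end{align*}
for large $C_1$. This contradicts $h_k>h'$.

(c) Put $\rho=\max\{\rho_k,r(\bar h)\}$ and $c=4C_0$. Suppose that $\|x\|$ first reaches $2c\rho$ at $s_2\le h_k$. Let $s_1$ be the last earlier time at which $\|x\|=c\rho$. Then $s_1>\bar h$. On $[s_1,s_2]$, one has $\|\dot x\|\le(2c\|A\|+\|BK\|+1)\rho$, so
\begin{align*}
s_2-s_1\ge T_0:=\frac{c}{2c\|A\|+\|BK\|+1}.
\end{align*}
On the same interval, $\|e\|\ge\|x\|-\rho\ge\frac34\|x\|$. Since $\sigma\le\frac18$, this gives $q\ge\rho^2$. By (\ref{id}),
\begin{align*}
J_k(s_2)\ge\frac{\rho^2e^{\lambda\bar h}}{\lambda}(e^{\lambda T_0}-1)\ge(e^{\lambda T_0}-1)\bar f>\bar f
\end{align*}
if $\lambda\ge1/T_0$. This contradicts $s_2\le h_k$, so any $C_1\ge\max\{2c,1/T_0\}$ suffices.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th2}]
We use a different norm at each amplitude level, in the spirit of the frozen-time method for slowly varying systems \cite{Desoer}. Enlarging $\kappa$ preserves (\ref{power}), so we may use that inequality with $\kappa\ge\kappa_0$. Put $\Lambda=2\kappa^2C_1$ and $C_2=C_1+2\ln\Lambda$, and take $C$ large in terms of the preceding constants. The hypotheses give
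\begin{align*}
\bar d\le\frac{\eta\,r(H)}C,\qquad r(\bar h)\le e^{-C/2}r(H),\qquad\frac1\lambda\le\frac\eta C.
\end{align*}

If $t_k$ is the last event, then $\|x_k\|<r(H)$ by Lemma~\ref{le1}(b), and Lemma~\ref{le1}(c) proves (\ref{floor}). Assume therefore that there are infinitely many events. For every $\rho\ge r(H)$,
\begin{align}
\|x_k\|<\rho/\Lambda\ &\Longrightarrow\ \|x_{k+1}\|\le\rho/(2\kappa^2),\label{O1}\\
\|x_k\|\ge\rho/\Lambda\ &\Longrightarrow\ \bar d\le\eta\Lambda\|x_k\|/C\le\|x_k\|/C_1,\label{O2}
\end{align}
where (\ref{O1}) follows from Lemma~\ref{le1}(c).

\emph{Step 1: large states.} Let $\rho=r(\min\{H,h_{\mathrm s}\})$. If $\|x_k\|\ge\rho/\Lambda$, then Lemma~\ref{le1}(b) gives $h_k\le h_{\mathrm s}+C_2/\lambda\le2h_{\mathrm s}$. By (\ref{small}), (\ref{C0}), and (\ref{O2}),
\begin{align}\label{step1}
|x_{k+1}|_0&\le(1-\eta_0h_k)|x_k|_0+\kappa C_0h_k\bar d\notag\\
&\le(1-\eta_0h_k/2)|x_k|_0.
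\end{align}
Since $\sum_kh_k=\infty$, some $k$ has $\|x_k\|<\rho/\Lambda$. Then $|x_{k+1}|_0\le\rho/(2\kappa)$ by (\ref{O1}), and this bound persists by (\ref{O1}) and (\ref{step1}). Thus $\|x_k\|\le\rho/(2\kappa)$ for all large $k$.

\emph{Step 2: one amplitude level.} For $h\in[h_{\mathrm s},H]$, define
\begin{align*}
|v|_h=\sup_{j\ge0}e^{\eta jh}\|M(h)^jv\|,\quad E_h=\{v:|v|_h<r(h)\}.
\end{align*}
By (\ref{power}), $\|v\|\le|v|_h\le\kappa\|v\|$ and $|M(h)v|_h\le e^{-\eta h}|v|_h$. Let $x_k\in E_h$ with $\|x_k\|\ge r(h)/\Lambda$. Then $h\le\ell(\|x_k\|)\le h+2\ln\Lambda/\lambda$. Lemma~\ref{le1}(a),(b) give $|h_k-h|\le C_2/\lambda$ and $h_k\le\bar h$. Consequently,
\begin{align}\label{step2}
|x_{k+1}|_h&\le e^{-\eta h}|x_k|_h+\kappa C_0\big(C_2\|x_k\|/\lambda+\bar d\big)\notag\\
&\le\Big(1-\frac{\eta h_{\mathrm s}}2+\frac{\eta\kappa C_0(C_2+\Lambda)}C\Big)|x_k|_h\notag\\
&\le(1-\eta h_{\mathrm s}/4)|x_k|_h.
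\end{align}
Together with (\ref{O1}) for $\rho=r(h)$, this shows that $x_k\in E_h$ implies $x_{k+1}\in E_h$. As in Step~1, a sequence that enters $E_h$ eventually satisfies $\|x_k\|\le r(h)/(2\kappa)$.

\emph{Step 3: passage between levels.} For $h'=\min\{h+1/\lambda,H\}$, the last bound gives $|x_k|_{h'}\le r(h)/2<r(h')$. Hence the sequence enters $E_{h'}$. If $H\ge h_{\mathrm s}$, Step~1 places it in $E_{h_{\mathrm s}}$, and finitely many repetitions place it in $E_H$. The same argument places it in any prescribed $E_h$ with $h\in[h_{\mathrm s},H]$. If $H<h_{\mathrm s}$, Step~1 alone suffices. In both cases, $\|x_k\|\le r(H)$ for all large $k$. Lemma~\ref{le1}(a),(c) now give (\ref{floor}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co1}]
Take $\Sigma=\{(A,B)\}$ and $\bar h\in(H,\hs)$. On $[h_{\mathrm s},\bar h]$, the spectra of $M(h)$ lie inside a circle of some radius $\theta<1$. Cauchy's integral formula on this circle gives $\|M(h)^j\|\le c\,\theta^j$ uniformly. Together with (\ref{small}), this yields (\ref{power}) for some $\kappa$ and some $\eta\in(0,1]$. Thus $h_{\kappa,\eta}\ge H$, and Theorem~\ref{th2} applies. Since always $h_{\kappa,\eta}\le\hs$, this also proves $h_{\kappa,\eta}\to\hs$.
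\end{IEEEproof}

\section{Proof of Theorem~\ref{th3}}\label{app3}
By Assumption~\ref{as3}, $1$ is not an eigenvalue of $M(h)$ on $(0,\bar h]$. Hence $\bar h<\hr$, and Appendix~\ref{app2} applies with $\Sigma=\{(A,B)\}$. We combine it with a standard invariant-cone argument.

\emph{Step 1: adapted seminorms.} Choose $\theta\in(\frac12,1)$, then $\epsilon_0\in(0,\hs/2)$, and then $c_\mu>0$, so that the following hold on $\mathcal{I}=[\hs-\epsilon_0,\bar h]$. The branch $\mu$ extends as a simple eigenvalue with $|\mu|\ge(1+\theta)/2$. The eigenvalues other than $\mu,\bar\mu$ have modulus less than $\theta$. Finally,
\begin{align}\label{trans}
\frac{|\mu(h)|-1}{h-\hs}\ge c_\mu,\quad h\in\mathcal{I}\setminus\{\hs\}.
\end{align}
By (\ref{small}), $\hs>2h_{\mathrm s}$, so $\mathcal{I}\subset[h_{\mathrm s},\bar h]$.

Let $\Pi(h)$ be the spectral projector of $\mu(h)$, and let $S(h)$ be that of the eigenvalues other than $\mu,\bar\mu$. Both are analytic in $h$. By Cauchy's formula, there is $N\ge1$ with $\|M(h)^NS(h)\|\le\theta^N$ on $\mathcal{I}$. For $v\in\mathbb{R}^n$, put
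\begin{align*}
Y_h(v)=\|\Pi(h)v\|,\quad Z_h(v)=\sum_{j=0}^{N-1}\theta^{-j}\|M(h)^jS(h)v\|.
\end{align*}
These seminorms satisfy
\begin{align}\label{yz}
Y_h(M(h)v)=|\mu(h)|Y_h(v),\quad Z_h(M(h)v)\le\theta Z_h(v).
\end{align}
There is $C_3\ge1$ such that
\begin{align}\label{equiv}
\|v\|/C_3\le\max\{Y_h(v),Z_h(v)\}\le C_3\|v\|,
\end{align}
and such that both seminorms are Lipschitz in $h\in\mathcal{I}$ with constant $C_3\|v\|$.

\emph{Step 2: one event.} Write $\ell_k=\ell(\|x_k\|)$. When $\ell_k\in\mathcal{I}$, put $y_k=Y_{\ell_k}(x_k)$ and $z_k=Z_{\ell_k}(x_k)$. Call $k$ \emph{regular} if
\begin{align*}
\hs-\epsilon_0\le\ell_k\le\bar h-C_1/\lambda,\qquad\bar d\le\|x_k\|/\lambda.
\end{align*}
For regular $k$, Lemma~\ref{le1} gives $|h_k-\ell_k|\le C_1/\lambda$, and therefore
\begin{align}\label{frozen}
\|x_{k+1}-M(\ell_k)x_k\|\le C_0(C_1+1)\|x_k\|/\lambda.
\end{align}
Suppose also that $\ell_{k+1}\in\mathcal{I}$. The ratio $p=\|x_{k+1}\|/\|x_k\|$ lies in $(0,2C_0]$, where $p|\ln p|$ is bounded, and
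\begin{align*}
|\ell_{k+1}-\ell_k|\,\|x_{k+1}\|\le\frac2\lambda\,p|\ln p|\,\|x_k\|.
\end{align*}
Combining this with (\ref{yz})--(\ref{frozen}) and the Lipschitz bound gives a constant $C_4$ such that
\begin{subequations}\label{rec}
\begin{align}
y_{k+1}&\ge|\mu(\ell_k)|y_k-(C_4/\lambda)\max\{y_k,z_k\},\\
z_{k+1}&\le\theta z_k+(C_4/\lambda)\max\{y_k,z_k\}.
\end{align}
\end{subequations}

\emph{Step 3: proof of (i).} As in Corollary~\ref{co1}, inequality (\ref{power}) holds on $(0,\hs-\epsilon_0]$ with some $\kappa\ge\max\{\kappa_0,C_3^2\}$ and some rate $\eta_1\in(0,1]$. Let $C'$ be the constant of Theorem~\ref{th2} for this $\kappa$. Fix $L$ such that
\begin{gather*}
c_\mu L\ge C'\hs,\qquad e^{L/2}>\kappa,\\
c_\mu\big(L-2\ln(2C_3)\big)\ge C_4+1.
\end{gather*}
Set $H_\pm=\hs\pm L/\lambda$ and $\eta=c_\mu L/(\lambda\hs)$. From now on, $C$, and hence $\lambda$, is large in terms of all these constants. In particular, $\eta\le\eta_1$.

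For $\hs-\epsilon_0\le h\le H_-$, (\ref{trans})--(\ref{equiv}) give
\begin{align*}
\|M(h)^j\|\le C_3^2|\mu(h)|^j\le\kappa(1-c_\mu L/\lambda)^j\le\kappa e^{-\eta jh}.
\end{align*}
Thus $h_{\kappa,\eta}\ge H_-$. Also, $\lambda\ge C'/\eta$ and $C'\bar d/\eta\le\lambda\bar d\le r(\hs)$. The number $H$ in (\ref{H}) is therefore at least $H_-$. Since $r(H_-)=e^{L/2}r(\hs)$, Theorem~\ref{th2} proves (i). Its proof also shows that $E:=E_{H_-}$ is forward invariant and is entered by every infinite sequence $(x_k)$.

\emph{Step 4: proof of (ii).} Whenever (\ref{rec}) holds, the bound $|\mu|\ge(1+\theta)/2$ gives
\begin{align}\label{cone}
z_k<y_k\ \Longrightarrow\ z_{k+1}<y_{k+1}\ \text{ and }\ y_{k+1}\ge y_k/2.
\end{align}
If also $y_k\le2r(H_+)$, then $\ell_k\ge H_+-2\ln(2C_3)/\lambda$ by (\ref{equiv}). The choice of $L$, (\ref{trans}), and (\ref{rec}) then give
\begin{align}\label{grow}
z_k<y_k\le2r(H_+)\ \Longrightarrow\ y_{k+1}\ge(1+1/\lambda)y_k.
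\end{align}
Let $\mathcal{T}$ consist of those $v\in E$ with $\|v\|>r(\bar h)$ for which
\begin{align*}
\max\{Z_h(v),r(H_+)\}<Y_h(v),\quad h=\ell(\|v\|).
\end{align*}
This set is open. It contains every real $v\in\ker S(\hs)$ with $\|v\|=r(\hs)$, because $e^{L/2}>\kappa\ge C_3$.

Let $x_k\in\mathcal{T}$. Then $r(H_+)/C_3<\|x_k\|<r(H_-)$. For large $C$, it follows that $k$ is regular and that (\ref{lock}) holds at $k$. Moreover, $x_{k+1}\in E$. By (\ref{yz}) and (\ref{equiv}), $\|M(\ell_k)x_k\|\ge3\|x_k\|/(4C_3^2)$, so (\ref{frozen}) gives $\|x_{k+1}\|\ge\|x_k\|/(2C_3^2)$. Thus $H_-<\ell_{k+1}<\bar h$, and (\ref{rec}) applies. Now (\ref{cone}) gives $z_{k+1}<y_{k+1}$. The inequality $y_{k+1}>r(H_+)$ follows from (\ref{cone}) if $y_k>2r(H_+)$, and from (\ref{grow}) otherwise. Hence $x_{k+1}\in\mathcal{T}$, which proves (ii).

\emph{Step 5: proof of (iii).} Suppose that $\limsup_kh_k<\bar h-2C_1/\lambda$. For all large $k$, Lemma~\ref{le1}(a) gives $\ell(\rho_k)<\bar h-C_1/\lambda$. Then $\rho_k>r(\bar h)\ge\lambda\bar d$, so $\rho_k=\|x_k\|$. Since also $x_k\in E$ eventually, all large $k$ are regular, and (\ref{rec}) holds for them.

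If $z_k\ge y_k$ for all these $k$, then $z_{k+1}\le(\theta+C_4/\lambda)z_k$, so $x_k\to0$. This contradicts $\|x_k\|>r(\bar h)$. Hence $z_k<y_k$ for one of them, and by (\ref{cone}) for all later ones. By (\ref{grow}), $y_k$ eventually exceeds $r(H_+)$, and then $x_k\in\mathcal{T}$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th4}}\label{app4}
(i) Let $x$ be the solution for $(\tilde A,\tilde B)$ under a disturbance $\tilde d$ bounded by $\delta$. By (\ref{iss}), $\|x(t)\|\le c_3\delta+c_4$. On $[t_k,t_{k+1})$, define
\begin{align*}
d(t)=(\tilde A-A)x(t)+(\tilde B-B)Kx_k+\tilde d(t).
\end{align*}
Then $d$ is piecewise continuous, and $\|d(t)\|\le\chi(c_3\delta+c_4)+\delta=\bar d$. The same function $x$ solves (\ref{plant}) for $(A,B)$ and $d$. By causality and induction on $k$, the ETM generates the same events.

(ii) Mark the quantities of $(\tilde A,\tilde B)$ with a tilde. Let $\varsigma_k=1$ if $x_k\ge0$ and $\varsigma_k=-1$ otherwise, and apply $\tilde d=-\delta\varsigma_k$ on $[t_k,t_{k+1})$. Then
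\begin{align*}
x(t_k+s)=\tilde M(s)x_k-\delta\varsigma_k\tilde\Gamma(s).
\end{align*}
Here $\tilde\Gamma(s)\ge s$. The function $\tilde M=1+\tilde\Gamma\tilde F$ is decreasing and equals $-1$ at $\tilde h^{\star}$. Thus $|x(t_k+s)|\ge|x_k|+\delta s$ for $\tilde h^{\star}\le s\le h_k$. If there were a last event, or if $h_k\ge\tilde h^{\star}$ for all large $k$, then $x$ would be unbounded, contrary to (\ref{iss}). Part (i) transfers the resulting event sequence to $(A,B)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{th5}}\label{app5}
Lemma~\ref{le1} holds under (\ref{cap}) with the same proof. So do the properties of $E$ and $\mathcal{T}$, which use the ETM only through that lemma. Write $x_{k+1}=\Psi(x_k)$.

\emph{Step 1: sequences that avoid $\mathcal{T}$.} Redefine $\ell_k=\min\{\ell(\|x_k\|),\bar h\}$. Lemma~\ref{le1} and $h_k\le\bar h$ give $|h_k-\ell_k|\le C_1/\lambda$ for every nonzero $x_k\in E$. Truncation does not increase $|\ell_{k+1}-\ell_k|$. Hence (\ref{rec})--(\ref{grow}) hold whenever $x_k\in E$ and $x_k,x_{k+1}\ne0$. The last paragraph of Appendix~\ref{app3} now shows that a sequence that never enters $\mathcal{T}$ tends to zero.

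By Lemma~\ref{le1}(a), such a sequence eventually obeys $x_{k+1}=M(\bar h)x_k$. Since $|\mu(\bar h)|>1$, it must then lie in the proper subspace $\mathcal{N}=\{v\in\mathbb{R}^n:Y_{\bar h}(v)=0\}$. The exceptional initial states therefore belong to $\bigcup_{j\ge0}\Psi^{-j}(\mathcal{N})$. It remains to show that preimages of null sets under $\Psi$ are null.

\emph{Step 2: analyticity.} Put
\begin{align*}
\psi(s,v)=\|(M(s)-\I)v\|-\sigma\|M(s)v\|,\quad v\ne0.
\end{align*}
The matrix $(M(s)-\I)/s$ is analytic and equals the invertible matrix $F$ at $s=0$. Hence there are $c>0$ and $0<s_1<\min\{\bar h,1/(4C_0)\}$ with the following property. The first term of $\psi$ has $s$-derivative at least $c\|v\|$ on $[0,s_1]$, and is at least $c\|v\|$ on $[s_1,\bar h]$. Decrease $\sigma_0$ so that $\sigma_0C_0<c$. Then $\psi(0,v)<0$, $\partial_s\psi>0$ on $[0,s_1]$, and $\psi>0$ on $[s_1,\bar h]$. Thus $\psi(\cdot,v)$ has a unique zero $s_0(v)$ in $[0,\bar h]$. It lies in $(0,s_1)$ and is analytic in $v$ by the implicit function theorem.

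For $x_k=v$ and $s_0(v)<s\le\bar h$, the integral (\ref{J}) equals
\begin{align*}
\int_{s_0(v)}^se^{\lambda s'}\big(\|(M(s')-\I)v\|^2-\sigma^2\|M(s')v\|^2\big)ds'.
\end{align*}
Call it $J(s,v)$. It is analytic, is homogeneous of degree two in $v$, and has $\partial_sJ>0$. Therefore the inter-event time and $\Psi$ are analytic on $U=\{v\ne0:J(\bar h,v)>\bar f\}$. The set $U$ is the exterior of a continuous radial graph over the unit sphere. It is connected if $n\ge2$ and consists of two half-lines if $n=1$.

\emph{Step 3: nonsingularity.} For large $\|v\|$, the inter-event time is at most $s_1$, so $\|\Psi(v)-v\|\le\|v\|/4$. Take a large $v_0$ and any $w$ with $\|w-v_0\|\le\|v_0\|/8$. The map $v\mapsto w+v-\Psi(v)$ sends the closed ball with center $v_0$ and radius $\|v_0\|/2$ into itself. By Brouwer's theorem, $w$ lies in the image of that ball under $\Psi$.

The image of each component of $U$ thus has interior points. By Sard's theorem, $\det D\Psi$ does not vanish identically on any component. Being analytic, it is nonzero almost everywhere in $U$. Off its zero set, $\Psi$ is a local diffeomorphism, so preimages in $U$ of null sets are null. Outside $U$, $\Psi$ is the invertible linear map $M(\bar h)$, and the same conclusion holds.\hfill$\blacksquare$

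\section{Proof of Theorem~\ref{th6}}\label{app6}
Here $M(s)=G+e^{As}(\I-G)$ is bounded and tends to $G$. By the condition on $\sigma$, there are $c,\bar s>0$ such that $q(t_k+s)\le c\|x_k\|^2$ for $0\le s<h_k$, and $q(t_k+s)\ge\|x_k\|^2/c$ for $\bar s\le s<h_k$. Thus (\ref{J}) gives, as $x_k\to0$ with $x_k\ne0$,
\begin{align}\label{long}
h_k=\frac2\lambda\ln\frac1{\|x_k\|}+O(1),\quad x_{k+1}=Gx_k+o(\|x_k\|).
\end{align}

Put $g_0=\spr(G)$ and $\theta_0=\ln(1/g_0)$, and let $0<\theta<\theta_0$. In a norm $|\cdot|$ adapted to $G$, one has $|x_{k+1}|\le e^{-\theta}|x_k|$ for small $x_k$. As $M$ is bounded, local asymptotic stability follows. If some $x_k$ is zero, (\ref{stretch}) is trivial. Otherwise, $a_k=-\ln|x_k|\to\infty$, and for large $k$,
\begin{align*}
a_{k+1}^2-a_k^2\ge2\theta a_k=(1+o(1))\theta\lambda h_k.
\end{align*}
Summation gives $a_k^2\ge(1+o(1))\theta\lambda t_k$. Since $h_k=O(a_k)$, the same bound holds with $t_{k+1}$ in place of $t_k$. On $[t_k,t_{k+1}]$, one has $\ln\|x(t)\|\le-a_k+O(1)$. Letting $\theta\to\theta_0$ proves (\ref{stretch}).

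For equality, decompose $v=v'+v''$ along the real spectral subspace of $G$ for the eigenvalues of modulus $g_0$ and its spectral complement. On the complement, some norm gives $|Gv''|\le g_1|v''|$ with $g_1<g_0$. On the first subspace, for each $\epsilon>0$, some norm gives $|Gv'|\ge(g_0-\epsilon)|v'|$. Fix one such norm with $\epsilon<g_0-g_1$. By (\ref{long}), the cone $|v''|<|v'|$ is forward invariant near the origin.

In this cone, $\|x_k\|=O(\|x_k'\|)$. Hence, for every $\epsilon>0$, the corresponding norm satisfies $|x_{k+1}'|\ge(g_0-2\epsilon)|x_k'|$ for large $k$. Together with the upper bound, this gives $\ln\|x_k\|\sim-\theta_0k$. By (\ref{long}), $h_k\sim2\theta_0k/\lambda$ and $t_k\sim\theta_0k^2/\lambda$. Therefore $\ln\|x_k\|/\sqrt{t_k}\to-\sqrt{\lambda\theta_0}$.\hfill$\blacksquare$

\end{document}
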